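# Optimal Error Decay in Relay Trees with Node and Link Failures When Relays May Stay Silent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed detection in a balanced $M$-ary relay tree with $N$ identical, conditionally independent binary sensors. Each node sends one bit or stays silent. A transmission from level $k$ is lost with probability $p_k$, where $\{p_k\}$ is non-increasing with limit below the percolation threshold $1-1/M$. We minimize over all fusion rules the error probability $P_N$ given that a decision is made, subject to a fixed bound on the probability of making no decision. This bound may be any number strictly between the limiting probability of disconnection and $1$. We show that the optimum satisfies
$$\log P_N^{-1}=N\exp\Big(-\Theta\Big(\sum_{k<\log_M N}\frac{p_k^{\,c}}{\log(2/p_k)}\Big)+O(1)\Big),$$
where $c$ is an explicit constant that equals $1/3$ for $2\le M\le 8$ and tends to $1/2$ as $M\to\infty$. Hence the error decays exponentially in $N$ if and only if this series converges. For every constant failure probability $p<1-1/M$ the decay is stretched exponential, and as $p\to0$ the exponent of $N$ is $1-\Theta(p^c/\log(1/p))$. The same bounds hold under the Neyman–Pearson criterion.

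## I. Introduction

In a relay tree, the observations of $N$ sensors are compressed repeatedly on their way to a fusion center, which must choose between two hypotheses. How fast the error probability can decay with $N$ depends on the architecture and on the reliability of its components.

In the parallel architecture the decay is exponential [2], [3]. Tay, Tsitsiklis, and Win showed that it remains exponential in trees of bounded height [4]. They also treated failures in dense trees of bounded height [5].

For trees of bounded degree, and hence unbounded height, the known rates are slower. In the balanced binary tree with one-bit messages, the likelihood-ratio rule gives $\log P_N^{-1}=\Theta(\sqrt N)$ [6]. Kanoria and Montanari [7] proved that the Bayesian error in an $M$-ary tree is subexponential for all one-bit rules; see also [8]. Failures confined to the sensors are treated in [9].

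Zhang, Chong, Pezeshki, Moran, and Howard [1] let the nodes and links at each level $k$ of the binary tree fail with probability $p_k$. They measured the error conditionally on the fusion center having data. For the likelihood-ratio rule they showed that the rate $\sqrt N$ survives if and only if $\log p_k^{-1}=\Omega(2^{k/2})$. This requires almost perfect components near the root. When all links are equally unreliable, the error of that rule decays at most polynomially. They left $M$-ary trees for future work.

Is this fragility a property of the network or of the rule? In the model of [1], a node without data sends nothing. We let a node do the same when its data are insufficient, and we optimize over all rules. We keep the conditional error criterion and require the probability of making no decision to be at most $\delta$. For non-increasing $\{p_k\}$, and any fixed $\delta<1$ above the limiting probability of disconnection, we prove the following.

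- The error is at most $\exp(-N^\gamma)$ for some $\gamma>0$ and all large $N$ whenever $\lim p_k<1-1/M$ (Theorem 1).
- In that range, the optimal value of $\log P_N^{-1}$ falls short of $N$ by a factor $\exp(\Theta(\sum_k\psi(p_k))+O(1))$, where $\psi(p)=p^c/\log(2/p)$ (Theorem 2). The converse covers node-dependent and randomized rules.
- In particular, binary trees admit exponential decay if and only if $\sum_k p_k^{1/3}/\log(2/p_k)<\infty$ (Corollary 1).
- With a small constant failure probability, the optimal error in the binary tree decays faster than the failure-free rate $\exp(-\Theta(\sqrt N))$ of [6]. This already happens at $p=0.1$, the value simulated in [1] (Proposition 6).

These results do not contradict [1] or [7]. The first concerns a particular rule, and the second requires a decision in every case. For constant $p$, our probability of no decision can be arbitrarily close to that of [1]. When $p_k\to0$, theirs tends to zero and ours is held below a fixed $\delta$.

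Several ingredients have antecedents. Censoring by sensors is due to Rago, Willett, and Bar-Shalom [10], and trading errors for erasures goes back to Forney [11]. Amplification by AND and OR gates is due to Moore and Shannon [12] and Valiant [13]. Reliability flags are used for recursive decoding of noisy quantum trees in [14]. Rules that quantize sums of messages, and converses that track logarithms of error probabilities, appear in [7]. To our knowledge, the rate above and the argument for its converse are new.

## II. Problem Formulation

Consider a balanced $M$-ary tree of height $h$, with $M\ge2$ and $N=M^h$ sensors at level $0$. The hypotheses $H_0$ and $H_1$ are equally likely and have laws $\mathbb P_0$ and $\mathbb P_1$. The sensors observe conditionally independent bits with Type I and Type II error probabilities $\alpha_0,\beta_0>0$, where $\alpha_0+\beta_0<1$.

Each node below the root sends $0$, sends $1$, or stays silent ($\varnothing$). At each node of level $k$, a *local failure* of the node or its outgoing link occurs with probability $p_k$, independently of everything else. A local failure replaces the message by $\varnothing$. We write $X_v$ for the symbol that the parent of $v$ receives. We assume that $1>p_0\ge p_1\ge\cdots$, and we denote the limit by $p_\infty$.

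The fusion center decides $H_0$, decides $H_1$, or declares an *outage*. The rules may depend on the node, on $N$, and on a shared independent random seed. For $\delta\in(0,1)$ we define two quantities.

- $P_N^*$ is the infimum of $\mathbb P(\text{error}\mid\text{no outage})$ over strategies with $\mathbb P(\text{outage})\le\delta$.
- $\beta_N^*$ is the infimum of the Type II error probability over strategies with no outage and Type I error probability at most $\delta$.

Let $q_*$ be the smallest root in $[0,1]$ of $q=p_\infty+(1-p_\infty)q^M$, and let $Q_*=q_*^M$. The probability that no sensor has a working path to the root tends to $Q_*$. We have $Q_*<1$ if and only if $p_\infty<1-1/M$.

Define $c=c_M\in[1/3,1/2)$ by
$$\int_0^c\Big(2+\frac1{\lfloor M^s\rfloor}\Big)ds=1. \tag{1}$$
Then $c_M=1/3$ for $M\le8$, $c_{16}=0.35$, and $c_M\to1/2$ as $M\to\infty$. Let $r=\lceil M^c\rceil-1\le M-1$, and let $\theta_j$ be the length of $\{s\in(0,c):\lfloor M^s\rfloor=j\}$. Thus $0<\theta_j\le\log_M\frac{j+1}{j}$ for $1\le j\le r$, with equality for $j<r$, and
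$$\sum_{j=1}^r\theta_j=c,\qquad \sum_{j=1}^r\frac{\theta_j}{j}=1-2c. \tag{2}$$
Finally, let
$$\psi(p)=\frac{p^c}{\log(2/p)},\qquad \psi(0)=0,\qquad \Psi_h=\sum_{k<h}\psi(p_k).$$
The function $\psi$ is increasing and at most $1$.

Throughout, $\log$ is the binary logarithm. The letter $C$ denotes a positive constant that depends only on $M$. The letter $K$ denotes one that may also depend on $\delta$, $\alpha_0$, $\beta_0$, and $\{p_k\}$. Both may change between occurrences.

## III. Evolution of Error and Silence Probabilities

In this section we assume that $p_\infty<1-1/M$. An *$(A,q)$-certificate* for $H_1$ at level $k$ is a strategy for a subtree of height $k$ whose received output is either *on* (a fixed bit) or *off* (silence), with
$$\mathbb P_0(\text{on})\le2^{-A},\qquad \mathbb P_1(\text{off})\le q.$$
Certificates for $H_0$ are defined and constructed symmetrically. At an AND level, a node signals on when all its children are on. At an OR level, it does so when at least one child is on. An OR level multiplies $\mathbb P_0(\text{on})$ by at most $M$.

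**Proposition 1.** *Let $q\in(q_*,1)$.*

(i) *For every $\sigma>0$ there exist $k_1$ and $d$ with the following property. If $\mathbb P_1(\mathrm{on})\ge\sigma$ at a level $k\ge k_1$, then after $d$ or more OR levels $\mathbb P_1(\mathrm{off})\le q$.*

(ii) *For every $A$, there are $(A,q)$-certificates at arbitrarily high levels.*

*Proof.* Choose $\bar p\in(p_\infty,1-1/M)$ with $\bar p+(1-\bar p)q^M<q$, and choose $k_1$ with $p_{k_1}\le\bar p$. The map $s\mapsto(1-\bar p)(1-(1-s)^M)$ is increasing and concave, and its slope at $0$ exceeds $1$. Its iterates from $\sigma$ converge to its positive fixed point, which exceeds $1-q$. This proves (i).

For (ii), write $s_i=\mathbb P_i(\text{on})$. Let a sensor be on when it observes $1$, and use AND up to a level $k\ge k_1$. Then $s_1>0$ and $s_1/s_0=((1-\beta_0)/\alpha_0)^{M^k}$.

Fix $\sigma>0$ with $\lambda:=M(1-\bar p)(1-M\sigma)>1$, and use OR as long as $s_1<\sigma$. Each such level multiplies $s_1$ by at least $\lambda$, and multiplies $s_1/s_0$ by at least $1-Ms_1$. The total factor applied to $s_1/s_0$ is therefore at least $\prod_{i\ge0}(1-M\sigma\lambda^{-i})>0$, whatever $k$ is. Now apply (i), and take $k$ large. ∎

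The next proposition turns one-sided certificates into two-sided decisions.

**Proposition 2.** *Suppose that, for a fixed $q'<1$, both hypotheses have $(A_k,q')$-certificates at every large level $k$. If $Q_*<\delta<1$, then there is a constant $d$ such that $\max(P_N^*,\beta_N^*)\le K2^{-A_{h-d}}$ for large $h$.*

*Proof.* Choose $q>q_*$ with $q^M<\delta$. At level $h-d$, let the first child of each parent certify $H_1$ and send $1$ when on. Let the other children certify $H_0$ and send $0$ when on. Every higher node forwards the bit of its first non-silent child, and is silent if there is none. The fusion center decides in the same way.

Under either hypothesis, a node at level $h-d+1$ delivers a bit with probability at least $(1-p_0)(1-q')$. From there on, this probability follows the OR recursion. By Proposition 1(i), the outage probability is at most $q^M$ for a suitable $d$. An error requires a certificate for the false hypothesis to be on, so $P_N^*\le M^d2^{-A_{h-d}}/(1-\delta)$.

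For $\beta_N^*$, use only certificates for $H_0$, combine them by OR, and decide $H_0$ if one of them arrives. ∎

An AND level loses no evidence but makes silence more likely. An OR level repairs silence but gives up a constant fraction of the evidence. To repair it more cheaply, we use the two bit values to mean "complete" and "slightly incomplete".

For an integer $\tau\ge2$, put
$$\Lambda=\Lambda(\tau)=\tau+\frac{\tau+5}{r},\qquad r_t=\Big\lceil\frac{\tau+5}{\Lambda-t}\Big\rceil\in\{1,\dots,r\}\quad(1\le t\le\tau).$$
A *cycle of length $\tau$* starts from $M^\tau$ certificates and occupies the next $\tau$ levels.

1. At step $1$, a node sends $1$ if all its children are on. It sends $0$ if between $1$ and $r_1$ of them are off. Otherwise it is silent.
2. At step $t\ge2$, a node sends $1$ if it receives only $1$s. It sends $0$ if no child is silent and between $1$ and $r_t$ children send $0$. Otherwise it is silent.
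3. At step $\tau$, both bit values are replaced by on.

We call $\tau$ *admissible* for $p$ if $p\le M^{-\tau-\Lambda(\tau)-5}$.

**Proposition 3.** *Suppose that level $k$ has an $(A,\frac12M^{-\Lambda(\tau)})$-certificate with $A\ge0$, and that $\tau$ is admissible for $p_k$. Then the cycle produces an $(A',\frac12M^{-\Lambda(\tau+1)})$-certificate at level $k+\tau$, where*
$$A'=M^\tau\big((1-\varepsilon(\tau))A-1\big),\qquad \varepsilon(\tau):=\prod_{t=1}^\tau\frac{r_t}{M}\le CM^{-(2+1/r)c\tau}. \tag{3}$$

*Proof.* By induction, a $1$ at step $t$ implies that all certificates below the node are on. A $0$ implies that at most $r_1\cdots r_t$ of them are off. The output is therefore on only if at least $(1-\varepsilon(\tau))M^\tau$ certificates are on. A union bound over the $2^{M^\tau}$ subsets gives $A'$.

We have $r_t>j$ if and only if $t>\tau-(\tau+5)(1/j-1/r)$. Hence, by (2),
$$\log_M\prod_t r_t\le\tau\sum_{j\le r}\theta_j\Big(\frac1j-\frac1r\Big)+C=\tau\Big(1-2c-\frac cr\Big)+C.$$
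This is the bound on $\varepsilon(\tau)$.

Now work under $H_1$ and write $p=p_k$. Let $\nu_t$ be the probability that the symbol received from step $t$ is not $1$, with $\nu_0=\mathbb P_1(\text{off})$. Let $z_t$ be the probability that this symbol is $\varnothing$, with the convention $z_0=0$. Then $\nu_t\le M\nu_{t-1}+p$, so
$$\nu_t\le M^t(\nu_0+p)\le M^{t-\Lambda}. \tag{4}$$
Moreover, $z_t\le Mz_{t-1}+p+(M\nu_{t-1})^{r_t+1}$. Therefore
$$z_\tau\le pM^\tau+M^{-\Lambda}\sum_{t=1}^\tau M^{\tau-r_t(\Lambda-t)}.$$
Every exponent in the sum is at most $-5$. The terms with a given value of $r_t$ belong to a geometric progression, so they total at most $2M^{-5}$. Thus
$$z_\tau\le(1+2r)M^{-\Lambda-5}\le\tfrac12M^{-\Lambda-2}\le\tfrac12M^{-\Lambda(\tau+1)}.\qquad∎$$

For $M=2$, the origin of the exponent $1/3$ is easy to see. A cycle loses a fraction $2^{-\tau}$ of the evidence. To reproduce an off probability $\nu$, it needs $2^\tau p\lesssim\nu$ and $(2^\tau\nu)^2\lesssim\nu$. Together these give $2^{-\tau}\gtrsim p^{1/3}$.

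## IV. Error Probability Bounds and Asymptotic Decay Rates

We first show that no strategy loses less than the cycles do, up to a constant factor. We then combine the two directions.

### A. Loss of Evidence Under Arbitrary Rules

The converse reduces to a problem about rounding sums. A *counting tree* with failure probability $p$ is a balanced $M$-ary tree with the following data.

- The leaves carry independent, finitely valued random variables $W_u\ge0$ with $\mathbb EW_u^2\le1$.
- Each nonleaf node $v$ has a set $G_v$ consisting of $0$ and at most two positive numbers. Its value is
$$W_v=\xi_v\max\Big\{x\in G_v:\ x\le\sum_{i\text{ child of }v}W_i\Big\}.$$
- The $\xi_v\in\{0,1\}$ are independent of one another and of the leaves, with $\mathbb P(\xi_v=0)=p$.

**Proposition 4.** *There is an $\ell_0=\ell_0(M)$ with the following property. If $\ell\ge\ell_0$ is an integer, $p=2^{-\ell}$, and $T=\ell^3$, then every counting tree of height $T$ satisfies*
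$$\mathbb EW_{\rm root}\le M^T\big(1-\ell^2p^c/C\big).$$

The proof is given in Appendices A and B. It yields the following bound on the information that reaches the fusion center.

**Proposition 5.** *Suppose that $p_\infty<1-1/M$. For every strategy, the Kullback–Leibler divergence between the two laws of the fusion center's output, in either order, is at most $KNe^{-\Psi_h/C}$.*

The proof is given in Appendix C.

### B. Error Probability Bounds and Decay Rates

**Theorem 1.** *If $p_\infty<1-1/M$, then there is a $\gamma>0$ such that $\log(1/P_N^*)$ and $\log(1/\beta_N^*)$ are $\Omega(N^\gamma)$ for every $\delta\in(Q_*,1)$. If $\delta<Q_*$, then $\liminf P_N^*>0$. The latter case includes every $\delta<1$ when $p_\infty\ge1-1/M$.*

*Proof.* Fix $q\in(q_*,1)$, and take $d$ from Proposition 1(i) with $\sigma=(1-p_0)(1-q)^M$. At high levels, one AND level followed by $d$ OR levels turns an $(A,q)$-certificate into an $(MA-d\log M,q)$-certificate. Start from $A\ge2d\log M$, using Proposition 1(ii), and repeat. Then $A$ grows by a factor of at least $M-1/2$ every $d+1$ levels. Intermediate levels are reached by at most $d$ further OR levels. Proposition 2 gives the first claim.

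When no sensor is connected to the root, the output is independent of the hypothesis. If $\delta<Q_*$, the fusion center must decide on a part of this event that has probability at least $Q_*-\delta-o(1)$. Half of these decisions are wrong. ∎

**Theorem 2.** *Suppose that $p_\infty<1-1/M$ and $Q_*<\delta<1$. Then, for all large $N$,*
$$K^{-1}Ne^{-C\Psi_h}\ \le\ \log\frac1{P_N^*}\ \le\ KNe^{-\Psi_h/C},$$
*where $C$ depends only on $M$. The same bounds hold for $\beta_N^*$.*

*Proof.* We begin with the upper bound. Let $D$ be the bound in Proposition 5. By data processing, every event $E$ determined by the output satisfies
$$\mathbb P_1(E)\log\frac1{\mathbb P_0(E)}\le D+1,$$
and likewise with the hypotheses exchanged. Applied to the event of deciding $H_0$, this gives $(1-\delta)\log(1/\beta_N^*)\le D+1$.

Next, consider a strategy with outage probability at most $\delta$ and conditional error $P_N\le1/2$. Under one of the hypotheses, say $H_1$, it decides correctly with probability at least $(1-\delta)/2$. Also $\mathbb P_0(\text{decide }H_1)\le2P_N$. Hence $\log(1/(2P_N))\le2(D+1)/(1-\delta)$. The additive constants can be absorbed into $K$, since $\Psi_h\le h$.

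For the lower bound, choose $\tau_0\ge2$ with $\varepsilon(\tau)\le1/4$ for all $\tau\ge\tau_0$. Let $p^\circ$ be the largest probability for which $\tau_0$ is admissible. It depends only on $M$. If $p_\infty\ge p^\circ$, then $Ne^{-C\Psi_h}\le1$ for a suitable $C$, and Theorem 1 suffices.

Otherwise $q_*\le2p_\infty<\frac12M^{-\Lambda(\tau_0)}$. Proposition 1 gives a $(4,\frac12M^{-\Lambda(\tau_0)})$-certificate at a level $k_0$ with $p_{k_0}\le p^\circ$. From there we run cycles of lengths $\tau_0,\tau_1,\dots$, starting at levels $k_0,k_1,\dots$. We take $\tau_i=\tau_{i-1}+1$ if this length is admissible for $p_{k_i}$, and $\tau_i=\tau_{i-1}$ otherwise.

Proposition 3 applies to every cycle. The certificate at level $k_i$ has strength $A^{(i)}$, where $A^{(0)}=4$ and
$$A^{(i+1)}=M^{\tau_i}A^{(i)}\big(1-\varepsilon(\tau_i)-1/A^{(i)}\big)\ge2A^{(i)}.$$
It follows that
$$A^{(i)}\ge K^{-1}M^{k_i}\exp\Big(-2\sum_{j<i}\varepsilon(\tau_j)\Big).$$

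The cycles with $\tau_j>\tau_{j-1}$ have distinct lengths, so by (3) they contribute at most $C$ to the sum. If $\tau_j=\tau_{j-1}$, then $\tau_j+1$ is not admissible, so $p_{k_j}\ge M^{-(2+1/r)\tau_j}/C$. In that case
$$\varepsilon(\tau_j)\le Cp_{k_j}^c\le C\tau_j\psi(p_{k_j})\le C\sum_{k_{j-1}\le k<k_j}\psi(p_k).$$
Hence $A^{(i)}\ge K^{-1}M^{k_i}e^{-C\Psi_{k_i}}$.

A level $k_i+t$ with $t<\tau_i$ is reached by $t$ AND levels. These multiply $A^{(i)}$ by $M^t$, and by (4) they leave the off probability at most $M^{-5/r}$. Proposition 2 completes the proof. ∎

**Corollary 1.** *Under the assumptions of Theorem 2, $\log(1/P_N^*)=\Theta(N)$ if and only if*
$$\sum_k\frac{p_k^{\,c}}{\log(2/p_k)}<\infty.$$
*The same holds for $\beta_N^*$.*

For example, let $M\le8$ and $p_k=\Theta(k^{-s})$. Exponential decay is then possible exactly when $s>3$. The expected number of connected sensors is $N\prod_{k<h}(1-p_k)$, which is already $\Theta(N)$ when $s>1$. The condition in Corollary 1 is thus much stronger than the one imposed by connectivity.

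### C. Discussion of Constant Failure Probabilities

**Corollary 2.** *Let $p_k=p<1-1/M$ for all $k$, and let $Q_*<\delta<1$. Then, for all large $N$,*
$$K^{-1}N^{1-C\psi(p)}\le\log\frac1{P_N^*}\le KN^{1-\psi(p)/C}.$$
*The same holds for $\beta_N^*$.*

The freedom to abstain is essential here. Suppose that $p>0$ and that the fusion center decides whenever some sensor is connected to it, as it does in [1]. With probability $((1-p)p^{M-1})^h$, the path from the first sensor works and every other link into that path fails. The decision then rests on one observation, so the error probability is at least a negative power of $N$.

The improvement over this polynomial decay does not require very small $p$.

**Proposition 6.** *Let $M=2$, $p_k=0.1$ for all $k$, and $Q_*=1/81<\delta<1$. Then $\log(1/P_N^*)=\Omega(N^{0.555})$.*

The proof is given in Appendix D.

## V. Concluding Remarks

We have characterized the optimal decay of the detection error in balanced one-bit relay trees with non-increasing failure probabilities, under a fixed outage constraint or the Neyman–Pearson criterion. Below the percolation threshold, level $k$ costs a fraction $\Theta(\psi(p_k))$ of the error exponent, in an amortized sense. Summability of these costs is necessary and sufficient for exponential decay.

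Some questions remain open. We have not identified the constant in front of $\psi$, nor shown that $\log\log(1/P_N^*)/\log N$ converges for constant $p$. It would also be of interest to find the analogue of (1) for larger message alphabets, and the optimal tradeoff when $\delta$ approaches $Q_*$ with $N$.

## Appendix A: Proof of Proposition 4

Write $\mathbb EW_{\rm root}=(1-\varepsilon)M^T$. In Steps 1–3 we condition on the leaf values, so probabilities refer to the failures only.

The idea is as follows. Along a typical path, a node that tolerates a silent child must occur every $O(\ell)$ levels. Each such node raises the probability of falling short of the failure-free value, unless enough value has been rounded away below it. That probability cannot rise indefinitely.

**Step 1: Notation.** Let $s_v$ be the number of leaves of the subtree at $v$, and let $b_v$ be the value of $W_v$ when no node fails. For a nonleaf node, put $d_v=\sum_ib_i-b_v\ge0$, where $i$ runs over its children. If $b_v>0$, let $a_v$ be the largest element of $G_v$ below $b_v$, and put $g_v=b_v-a_v$. Then $W_v\in\{0,a_v,b_v\}$. Define
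$$F_v=\{W_v<b_v\},\quad Z_v=\{W_v=0\},\quad \nu_v=\mathbb P(F_v),\quad z_v=\mathbb P(Z_v).$$
On $F_i$ we have $W_i\le b_i-g_i$. Hence, for a child $i$ and a set $S$ of children whose gaps $g_i$ are defined,
$$g_i>d_v\ \Longrightarrow\ F_i\subset F_v, \tag{5}$$
$$\sum_{i\in S}g_i>g_v+d_v\ \Longrightarrow\ \bigcap_{i\in S}F_i\subset Z_v. \tag{6}$$

**Step 2: Resets.** Let $\eta=1/(4M)$. Call $v$ *sound* if
$$|b_v-s_v|\le\eta s_v\quad\text{and}\quad\mathbb P\big(W_v<(1-\eta)s_v\big)\le1/10.$$
A node is *regular* if it is neither a leaf nor the root, and it and all its children are sound. All other nodes are *exceptional*. A regular node is a *reset* if $0<a_v\le(1-3\eta)s_v$.

If a child of a regular node $v$ has value $0$, then the values of the children sum to at most $(1-3\eta)s_v$. The definitions therefore give three facts.

- (a) If $v$ is regular, then $Z_i\subset F_v$ for every child $i$.
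- (b) If $v$ is regular and not a reset, then $Z_i\subset Z_v$ for every child $i$.
- (c) If $v$ is a reset, then $g_v\ge2\eta s_v$ and $p\le z_v\le\nu_v\le1/10$.

Mark the resets and the exceptional nodes. For a marked nonleaf node $v$, let $U(v)$ be the set of its nearest marked descendants, so that $\sum_{u\in U(v)}s_u=s_v$. The nodes strictly between $v$ and $U(v)$ are called *interior*. Let $\Delta_v$ be the sum of $d_w$ over $v$ and these interior nodes. Let $U'(v)$ be the set of resets in $U(v)$.

The following lemma is proved in Appendix B. We write $\ln_+x=\max(\ln x,0)$.

**Lemma 1.** *For every reset $v$,*
$$\sum_{u\in U'(v):\,F_u\not\subset F_v}s_u\ln_+\frac{3\nu_u}{2\nu_v}\le Cp^{-c}\Delta_v.$$

**Step 3: Counting the resets.** Put
$$R=M^{-T}\sum_{\text{resets}}s_v,\qquad B=M^{-T}\sum_{\text{exceptional}}s_v,\qquad \Delta=\sum_{\text{nonleaf}}d_v.$$

Let $v$ be a marked nonleaf node, and let $w$ be an interior child of $v$. By (b), a failure at any interior node of the subtree at $w$ implies $Z_w$. Since $z_w\le1/10$, there are at most $1/p$ such nodes. Hence $|U(v)|\le2M^2/p$.

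The distance from $u\in U(v)$ to $v$ is $\log_M(s_v/s_u)$. Its average with weights $s_u/s_v$ is an entropy, so it is at most $\log_M|U(v)|\le\ell+3$. Multiplying by $s_v$ and summing over $v$ gives
$$T\le(\ell+3)(R+B). \tag{7}$$

Now let $v$ be a reset, and consider the nodes $u\in U'(v)$ with $F_u\subset F_v$. They satisfy $\nu_u\le\nu_v$. At most one of them has $\nu_u>2\nu_v/3$, because the events $F_u$ are independent and $1-(1-2\nu_v/3)^2>\nu_v$. Such a node has $s_u\le s_v/2$. Together with Lemma 1, this gives
$$\sum_{u\in U'(v)}s_u\ln\frac{\nu_v}{\nu_u}\ \ge\ \ln\frac32\cdot\Big(\sum_{u\in U'(v)}s_u-\frac{s_v}2\Big)-Cp^{-c}\Delta_v. \tag{8}$$

We sum (8) over all resets $v$. Each marked node lies in at most one set $U(v)$. Hence the weights $s_u$ of the exceptional nodes in these sets total at most $BM^T$. Since $0\le\ln(1/\nu_u)\le\ell$ at resets, the left side telescopes to at most $\ell BM^T$. The right side is at least $\ln(3/2)(R/2-B)M^T-Cp^{-c}\Delta$. Using (7), we obtain
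$$Cp^{-c}\frac{\Delta}{M^T}\ \ge\ \frac{T}{5(\ell+3)}-(\ell+1)B. \tag{9}$$

**Step 4: Averaging over the leaves.** We have $\Delta=\sum_{\text{leaves}}W_u-b_{\rm root}$, so $\mathbb E\Delta\le\varepsilon M^T$.

Both $W_v$ and $b_v$ are at most the sum of the leaf values below $v$, so their second moments are at most $s_v^2$. Averaged over the nodes of any one level, $\mathbb EW_v/s_v$ and $\mathbb Eb_v/s_v$ are at least $1-\varepsilon$. The averages of $\mathbb E(W_v/s_v-1)^2$ and $\mathbb E(b_v/s_v-1)^2$ are therefore at most $2\varepsilon$. By Markov's inequality, the expected fraction of unsound nodes on each level is at most $22\varepsilon/\eta^2$. Thus $\mathbb EB\le2+C\varepsilon T$.

If $\varepsilon T\le1$, taking expectations in (9) gives $\varepsilon\ge\ell^2p^c/C$ for large $\ell$. If $\varepsilon T>1$, then $\varepsilon>\ell^{-3}\ge\ell^2p^c$ for large $\ell$. ∎

## Appendix B: Proof of Lemma 1

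Fix a reset $v$ and a number $t\in[2\nu_v/3,1]$. Let
$$I_t=\{u\in U'(v):\ \nu_u\ge t,\ F_u\not\subset F_v\}.$$
We will bound $\sum_{u\in I_t}g_u$ and then integrate over $t$. The *region* consists of $U(v)$ and the interior nodes. By (a) and (b), every $w$ in the region satisfies $Z_w\subset F_v$, and hence $z_w\le\nu_v\le1/10$.

**Step 1: Counts and loads.** We assign to each node of the region a count $n_w$ and a load $y_w$. Both are $1$ on $I_t$ and $0$ on the rest of $U(v)$. A node is *saturated* if $n_wt\ge1$. A child $i$ of an interior node $w$ is *active* if $n_i>0$, $i$ is not saturated, and $g_i>d_w$. For interior $w$, put
$$n_w=\sum_{i\text{ active}}n_i,\qquad y_w=\sum_{i\text{ active}}x_iy_i,\qquad\text{where } x_i=\frac{g_i}{g_w+d_w}.$$
By (5), $n_w$ counts distinct nodes $u\in I_t$ in the subtree at $w$ with $F_u\subset F_w$. Therefore
$$n_wt\le M,\qquad \nu_w\ge1-e^{-n_wt}\ge\frac{n_wt}{M+1}. \tag{10}$$
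Every active child has $x_i\le1$. Otherwise (6) would give $F_u\subset F_i\subset Z_w\subset F_v$ for some $u\in I_t$. In particular, $y_w\le n_w$.

Define
$$\zeta_w=-\ln(1-z_w)+n_wt^2.$$
By (b) and independence,
$$\zeta_w\ge\sum_{i\text{ active}}\zeta_i\quad(w\text{ interior}),\qquad n_wp\le-\ln(1-z_w)\le2\nu_v. \tag{11}$$

**Step 2: Bounding the loads.** Extend the sequence $\theta_j$ by setting $\theta_{r+1}=\min\{1/6,\log_M\frac{r+2}{r+1}\}$. For $0\le j\le r+1$ and $n_w>0$, define
$$\Phi_j(w)=n_w\prod_{i=1}^j\Big(\frac{\zeta_w}{(n_wt)^{i+1}}\Big)^{\theta_i/i}=t^{\lambda_j-1}n_w^{\lambda_j}\zeta_w^{\mu_j},$$
where $\mu_j=\sum_{i\le j}\theta_i/i$ and $\lambda_j=1-\sum_{i\le j}(1+1/i)\theta_i$. By (2), $\lambda_r=c$ and $\mu_r=1-2c$. For $1\le j\le r+1$ we have
$$\lambda_j>0,\qquad 0<\mu_j<\tfrac12,\qquad \rho_j:=\lambda_j+\mu_j<1,\qquad M^{1-\rho_j}\le j+1.$$

We claim that there are constants $C_j$, depending only on $M$, such that
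$$y_w\le C_j\Phi_j(w). \tag{12}$$
We use induction on $j$, and for each $j$ induction on the height of $w$. The case $j=0$ is $y_w\le n_w$. Fix $j\ge1$, drop the subscript $j$ from $\Phi,\lambda,\mu,\rho$, and write $n=n_w$. Choose $\kappa,\kappa'\in(0,1/2]$ such that
$$M\kappa^\lambda\le\tfrac12,\qquad \max\{(1-\kappa)^\lambda,(1-1/M)^{1-\rho}\}+M\kappa'^\lambda\le1.$$
Let $\omega\in(0,1)$ be sufficiently small in terms of these numbers and $M$.

If $\zeta_w\ge\omega(nt)^{j+1}$, then $\Phi_j(w)\ge\omega\Phi_{j-1}(w)$, and (12) holds provided $C_j\ge C_{j-1}/\omega$. This covers all $w\in I_t$. We may therefore assume that $w$ is interior and
$$\zeta_w<\omega(nt)^{j+1}. \tag{13}$$
For an active child put $f_i=\Phi(i)/\Phi(w)$. By (11) and Hölder's inequality, $f_i\le(n_i/n)^\lambda$ and $\sum_if_i^{1/\rho}\le1$. So the $f_i$ of any $m$ active children sum to at most $m^{1-\rho}$.

*Case I: every active child has $n_i\le(1-\kappa)n$.* Call an active child *heavy* if $n_i\ge\kappa'n$. Suppose that some set of at most $j+1$ heavy children has $\sum x_i>1$. Then (6) and (10) give $z_w\ge(\kappa'nt/(M+1))^{j+1}$, which contradicts (13).

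Thus any $j+1$ or fewer of the heavy $x_i$ sum to at most $1$. Consequently, every combination of the heavy $x_i$ with coefficients in $[0,1]$ of total at most $j+1$ is at most $1$. If there are $m\ge1$ heavy children, it follows that
$$\sum_{\text{heavy}}x_if_i\le\max\Big\{\max_{\text{heavy}}f_i,\ \frac1{j+1}\sum_{\text{heavy}}f_i\Big\}\le\max\big\{(1-\kappa)^\lambda,(m/M)^{1-\rho}\big\}.$$
If $m=M$, the right side is $1$ and there are no other children. If $m<M$, the other active children contribute at most $M\kappa'^\lambda$. In both situations $\sum_ix_if_i\le1$, and (12) follows from the induction hypothesis.

*Case II: an active child, labeled $1$, has $n_1>(1-\kappa)n$.* The $f_i$ of the other active children sum to at most $1/2$. Let $S$ consist of those others with $x_1+x_i>1$, and let $m=\max_{i\in S}n_i$, with $m=0$ if $S$ is empty. We use $y_i\le n_i$ on $S$, and $x_i\le1-x_1$ for the remaining ones. This gives
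$$y_w\le C_j\Phi(w)\max\{f_1,\tfrac12\}+Mm. \tag{14}$$
If $m=0$, we are done.

Otherwise, take $i\in S$ with $n_i=m$. By (b) and (6), $Z_w\supset Z_1\cup(F_1\cap F_i)$. Hence $1-z_w\le1-z_1-(\nu_1-z_1)\nu_i$. By (10) and (13), $\nu_1\ge nt/(2M+2)$ and $z_1\le\omega M^jnt$. For small $\omega$ we conclude that
$$\zeta_w-\zeta_1\ge(\nu_1-z_1)\nu_i\ge nmt^2/C.$$
Put $\chi=1-\zeta_1/\zeta_w\in[0,1]$. Then $f_1\le(1-\chi)^\mu\le1-\mu\chi$, and also $1/2\le1-\mu\chi$. Since $nt\le M$, we have $\Phi(w)\ge n(\zeta_w/(nt)^2)^\mu/C$. Using (13) once more,
$$\chi\,\Phi(w)\ge\frac mC\Big(\frac{\zeta_w}{(nt)^2}\Big)^{\mu-1}\ge\frac mC.$$
So (14) gives $y_w\le C_j\Phi(w)-C_j\mu m/C+Mm$. Here $C$ does not depend on $C_j$, so (12) holds once $C_j$ is large enough. This proves the claim.

**Step 3: From loads to gaps.** Let $\bar y$ be the largest load in the region. We read $y_ig_i$ as $0$ when $n_i=0$. At an interior node $w$,
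$$\sum_{i\text{ child of }w}y_ig_i\le y_w(g_w+d_w)+\bar y\Big(Md_w+\sum_{i\text{ saturated child}}g_i\Big).$$
A child $i$ of $v$ with $n_i>0$ has $g_i\le d_v$, by (5) and the definition of $I_t$. Summing over the region gives
$$\sum_{u\in I_t}g_u\le\bar y\Big((M+1)\Delta_v+\sum_{w\text{ saturated}}g_w\Big). \tag{15}$$

Consider the saturated nodes on one level. Let $G=\sum g_w$ and $Y=\sum g_w\mathbf 1_{F_w}$, with both sums taken over these nodes. By (10), $\mathbb EY\ge G/2$, and hence $\mathbb P(Y\ge G/4)\ge1/3$. Iterating the inequality $b_w-W_w\ge\sum_i(b_i-W_i)-d_w$ shows that $b_v-W_v\ge Y-\Delta_v$. Since $\nu_v\le1/10$, we must have $G\le4\Delta_v$. The last sum in (15) is therefore at most $4T\Delta_v$.

**Step 4: Integration.** Suppose first that $t\le\sqrt p/2$. By (11), $n_w\le2\nu_v/p$. Hence $n_wt\le3t^2/p<1$, so no node is saturated, and $\zeta_w\le3\nu_v$. From (15), and (12) with $j=r$,
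$$\sum_{u\in I_t}g_u\le Cp^{-c}(\nu_v/t)^{1-c}\Delta_v. \tag{16}$$

Suppose next that $t>\sqrt p/2$. Then $n_w\le M/t$ and $\zeta_w\le(M+3)t$. Taking $j=r+1$ in (12) gives $\bar y\le Ct^{\mu_{r+1}-1}\le Cp^{-c+\epsilon_0}$, where $\epsilon_0=\theta_{r+1}/(2r+2)>0$. Hence
$$\sum_{u\in I_t}g_u\le CTp^{-c+\epsilon_0}\Delta_v. \tag{17}$$

By (c), the sum in Lemma 1 is at most
$$2M\int_{2\nu_v/3}^1\ \sum_{u\in I_t}g_u\ \frac{dt}t.$$
The range covered by (16) contributes at most $Cp^{-c}\Delta_v$. The range covered by (17) contributes at most $C\ell Tp^{\epsilon_0}p^{-c}\Delta_v$, and $\ell Tp^{\epsilon_0}=\ell^42^{-\epsilon_0\ell}\le C$. ∎

## Appendix C: Proof of Proposition 5

By convexity of the divergence, we may condition on the seed and consider deterministic strategies. By symmetry, it suffices to bound $D(\mathbb P_1\|\mathbb P_0)$.

Let $J_v$ be the value of $-\log\mathbb P_0(X_v=x)$ at $x=X_v$. It is finite almost surely under both hypotheses. Expectations and norms below are taken under $H_1$. The divergence is at most the sum of $\mathbb EJ_i$ over the children $i$ of the root.

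Let $\xi_v$ indicate that there is no local failure at $v$, and let $\iota_v$ be minus the logarithm of the probability of the realized value of $\xi_v$. Then $\mathbb E\iota_v\le1$ and $\|\iota_v\|_2\le2$. For a relay node,
$$J_v\le\xi_v\sum_iJ_i+\iota_v. \tag{18}$$

Take $\ell_0$ from Proposition 4, enlarged as needed below. If $p_\infty\ge2^{1-\ell_0}$, then (18) and $M(1-p_\infty)>1$ bound the divergence by $K(M(1-p_\infty))^h$. This is at most $KNe^{-\Psi_h/C}$. From now on, assume that $p_\infty<2^{1-\ell_0}$.

Let $S_k$ be the largest value of $\|J_v\|_2$ over all strategies at level $k$, and put $\sigma_k=S_k/M^k$. By (18),
$$\sigma_{k+1}\le\sigma_k+2M^{-k}. \tag{19}$$

**One block.** Let $\ell\ge\ell_0$ and $T=\ell^3$. Suppose that $p_j\in[2^{-\ell},2^{1-\ell})$ for $k<j\le k+T+1$. For a node $u$ at level $k$, put $V_u(x)=-\log\mathbb P_0(X_u=x)$. For a higher node $v$, put $V_v(\varnothing)=0$. For a bit $x$, let $V_v(x)$ be the minimum of $\sum_iV_i(x_i)$ over the possible inputs on which $v$ sends $x$. Symbols that never occur are ignored.

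Within the block, a failure and its absence each have probability at least $2^{-\ell}$. By induction, $-\log\mathbb P_0(X_v=x)$ exceeds $V_v(x)$ by at most $\ell$ times the number of nodes above level $k$ in the subtree at $v$. At the top of the block we thus have
$$J_v\le V_v(X_v)+\ell M^{T+1}.$$

Above level $k$, each $V_v$ takes at most two positive values, and $V_v(X_v)\le\xi_v\sum_iV_i(X_i)$. Remove failures at random so that each has probability exactly $2^{-\ell}$. Then $V_v(X_v)/S_k$ is dominated by the value $W_v$ in a counting tree of height $T+1$ whose leaves are $J_u/S_k$.

The $M$ children of the root of this counting tree are independent. Their second moments are at most $M^{2T}$, and their means obey Proposition 4. Expanding $\mathbb E(\sum_iW_i)^2$ gives
$$\|W_{\rm root}\|_2\le M^{T+1}(1-\varepsilon_\ell),\qquad \varepsilon_\ell=\ell^22^{-c\ell}/C.$$
We may assume that $\varepsilon_\ell\le1/10$. Therefore
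$$\sigma_{k+T+1}\le(1-\varepsilon_\ell)\sigma_k+\ell M^{-k}. \tag{20}$$

**All blocks.** For each $\ell\ge\ell_0$, the levels $1\le j<h$ with $p_j\in[2^{-\ell},2^{1-\ell})$ form an interval, of length $m_\ell$ say. Cut it into blocks of $\ell^3+1$ levels, and discard the first block and the remainder. Apply (20) to the retained blocks, for which $k\ge\ell$. Apply (19) to all other levels.

A step that starts at level $k$ has an additive term of at most $(k+2)M^{-k}$. The product of the factors $1-\varepsilon_\ell$ up to and including that step is at least $0.9^{k+1}$. Since $\sum_k(k+2)M^{-k}0.9^{-k-1}<\infty$, we obtain
$$\sigma_{h-1}\le K\exp\Big(-\sum_{\ell\ge\ell_0}\Big(\frac{m_\ell}{\ell^3+1}-2\Big)\varepsilon_\ell\Big).$$
Here $\sum_\ell\varepsilon_\ell<\infty$, and $\varepsilon_\ell/(\ell^3+1)\ge\psi(p_j)/C$ on the $\ell$th interval. Only finitely many levels have $p_j\ge2^{1-\ell_0}$, and levels with $p_j=0$ add nothing to $\Psi_h$. Hence $\sigma_{h-1}\le Ke^{-\Psi_h/C}$. The divergence is at most $MS_{h-1}=N\sigma_{h-1}$. ∎

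## Appendix D: Proof of Proposition 6

Read silence as the number $0$ and the two bit values as $1$ and $2$. For inputs $x$ and $y$, rule I sends $x+y-1$ clipped to $\{0,1,2\}$, and rule II sends $\min(x+y,2)$. We repeat the pattern I, I, I, I, II.

Let $\varphi=(1+\sqrt5)/2$. Suppose that $\mathbb P_0(X=1)\le2^{-A}$ and $\mathbb P_0(X=2)\le2^{-\varphi A}$. Since $\varphi<2$ and $1+\varphi=\varphi^2$, a union bound gives the same inequalities at the next level, with $A$ replaced by $\varphi A-2$ under rule I and by $A-3$ under rule II. If $A$ starts large enough, it is therefore $\Omega(\varphi^{4k/5})$ at level $k$.

Put $u=\mathbb P_1(X\ge1)$ and $w=\mathbb P_1(X=2)$. The two rules act by
$$\text{I}:\ (u,w)\mapsto0.9\big(u^2+2w(1-u),\ w(2u-w)\big),$$
$$\text{II}:\ (u,w)\mapsto0.9\big(2u-u^2,\ u^2+2w(1-u)\big).$$
Both maps are monotone on $0\le w\le u\le1$. Rounding down at each step, one period gives
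$$(.85,.75)\to(.852,.641)\to(.824,.613)\to(.805,.571)\to(.783,.533)\to(.857,.759).$$
The conditions $u\ge0.85$ and $w\ge0.75$ are thus reproduced after every period.

Since $q_*=1/9<0.15$, Proposition 1(ii) provides such a starting level with $A$ as large as we wish, with on sent as $2$. Treating both bit values as on, we obtain $(\Omega(\varphi^{4k/5}),0.22)$-certificates at all large levels. Proposition 2 applies, and $\frac45\log\varphi>0.555$. ∎
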